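# Exact Conditions for Decentralized Convergence in Constrained Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator broadcasts a signal to a population of constrained agents, observes their average optimal response, and updates the signal by a fixed point iteration. Grammatico, Parise, Colombino and Lygeros gave conditions on a common quadratic cost under which this process converges for all compact convex constraints. We prove convergence under weaker conditions and also allow private convex costs. The Krasnoselskij and Mann iterations converge when the numerical range of one matrix lies in an explicit disk and half-plane, respectively. The Ishikawa iteration, with nonincreasing inner steps, converges for every monotone cost. All three conditions are necessary when the cost repeats over at least three stages. For arbitrary strongly convex private costs, we classify in every dimension the linear couplings for which the Mann iteration always converges. They are the matrices satisfying a reverse Cauchy–Schwarz inequality, and they include two non-monotone families.

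## I. Introduction

In deterministic mean field (MF) control, a coordinator steers many self-interested agents without knowing their constraints. Each agent responds optimally to a broadcast signal, and the coordinator looks for a signal that equals the resulting average. For a common quadratic cost, such a signal generates an $\mathcal O(1/N)$-Nash equilibrium among $N$ agents [1, Theorem 1].

The main result of [1], its Theorem 3 and Corollary 1, gives conditions on the cost under which the average response is contractive, firmly nonexpansive, nonexpansive or strictly pseudocontractive. Standard fixed point iterations then converge. Later work treats networks [2], and strongly convex costs with coupling constraints [3]. Merely monotone games have been solved by changing the agents' updates to proximal, gradient or corrected best-response steps [4], [5].

Here we keep the optimal responses and the model-free iterations of [1], and ask exactly when they converge. Our analysis uses the fact that the average response is the gradient of a convex function, composed with a linear map. The regularity classes above lose this information.

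Our contributions are the following.

- We give convergence conditions that contain all those of [1, Corollary 1] and allow heterogeneous, nonsmooth convex costs. They cover problems whose average response is not pseudocontractive in any Hilbert norm.
- We prove that the conditions are necessary for costs repeated over at least three stages. For the Mann iteration with private costs, we prove necessity for every cost that does not have exactly one non-monotone direction.
- For arbitrary strongly convex private costs, we characterize convergence of the Mann iteration for every coupling matrix in every dimension.
- We identify MF problems on which the Ishikawa iteration converges while the three iterations of [1, Corollary 1] fail. The need for it is raised in [1, Appendix A], in terms of pseudocontractivity.

Section II gives an example and Section III sets up the problem. Section IV states the results and compares them with earlier work. Section V gives applications and Section VI concludes. The proofs are in the Appendix.

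### Notation

For $Y\succcurlyeq0$ we write $\|x\|_Y^2=x^\top Yx$. The relations $\succ$ and $\succcurlyeq$ imply symmetry. The symmetric part of $A$ is $A_{\rm s}=(A+A^\top)/2$, and its numerical range is
$$W(A)=\{\zeta^*A\zeta:\zeta\in\mathbb C^n,\ \|\zeta\|=1\}.$$
Eigenvalues are counted with multiplicity. We write $\operatorname{prox}_f(w)=\arg\min_x\{f(x)+\frac12\|x-w\|^2\}$.

## II. A rotating price as motivating example

Identify $\mathbb R^2$ with $\mathbb C$. Given a signal $z$, let every agent minimize $|x|^2-2\langle x,3iz\rangle$ over the unit disk. The average response is $\mathcal A(z)=\operatorname{Proj}(3iz)$.

Suppose that $\mathcal A$ were pseudocontractive in some norm $\|\cdot\|_Y$ with $Y\succ0$, that is,
$$(\mathcal A(z)-\mathcal A(z'))^\top Y(z-z')\le\|z-z'\|_Y^2\quad\text{for all }z,z'.$$
Since $\mathcal A$ commutes with rotations, averaging over them would give the same inequality with $Y=I$. But for small $h>0$,
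$$\mathcal A\big(\tfrac13+h(1-i)\big)-\mathcal A\big(\tfrac13\big)=3h+\mathcal O(h^2),$$
which violates it. So $\mathcal A$ belongs to none of the regularity classes of [1].

Nevertheless, Theorem 1 shows that the Krasnoselskij iteration converges for every step $\lambda<1/5$, even if the disks are replaced by arbitrary compact convex sets. By Lemma 2, it fails for every $\lambda\in[1/5,1]$.

## III. Mean field control problem with private convex costs

### A. Costs and information structure

Agent $i$ responds to $z\in\mathbb R^n$ with the minimizer $x^{i\star}(z)$ of
$$\|x\|_Q^2+\|x-z\|_\Delta^2+2(Cz+c)^\top x+2f^i(x).$$
The coordinator observes only the aggregation mapping
$$\mathcal A(z)=\frac1N\sum_{i=1}^Na_ix^{i\star}(z).$$

**Standing Assumption 1 (Admissible data).** We have $Q,\Delta\succcurlyeq0$ and $P:=Q+\Delta\succ0$. The weights satisfy $a_i\ge0$ and $\sum_ia_i=N$. Each $f^i$ is proper, closed and convex, with bounded domain. □

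A *population* is a choice of $N$, the $a_i$ and the $f^i$. The model of [1] is the case where each $f^i$ is the indicator function of a compact convex set.

### B. Feedback iterations

We consider three iterations.

- **Krasnoselskij**, with $\lambda\in(0,1]$:
$$z_{k+1}=(1-\lambda)z_k+\lambda\mathcal A(z_k).\tag{1}$$
The case $\lambda=1$ is the Picard–Banach iteration.
- **Mann**, with $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$:
$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k\mathcal A(z_k).\tag{2}$$
- **Ishikawa** [6], with $0\le\alpha_k\le\beta_k\le1$, $\beta_k$ nonincreasing, $\beta_k\to0$ and $\sum_k\alpha_k\beta_k=\infty$:
$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k\mathcal A\big((1-\beta_k)z_k+\beta_k\mathcal A(z_k)\big).\tag{3}$$

The step sizes are arbitrary subject to these conditions, and are fixed before the population is chosen.

**Definition 1 (Universal convergence).** An iteration *converges universally* if, for every population and every $z_0$, the sequence $(z_k)$ converges to a fixed point of $\mathcal A$. □

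## IV. Exact conditions for reaching a fixed point

### A. The normalized coupling matrix

Define
$$M:=P^{-1/2}(\Delta-C)P^{-1/2}=I-P^{-1/2}(Q+C)P^{-1/2}.$$
In terms of $M$, [1, Corollary 1] proves convergence

- of the Picard–Banach iteration if $\|M\|<1$ or $0\prec M\preccurlyeq I$;
- of the Krasnoselskij iteration with $\lambda<1$ if $\|M\|\le1$;
- of the Mann iteration if $\|M\|\le1$ or $M\prec0$.

Our conditions use the following subsets of $\mathbb C$:
$$\Omega_\lambda=\{|1-\lambda+\lambda\mu|<1\}\cup\{1\},\qquad
\Omega_{\rm M}=\{\operatorname{Re}\mu<1\}\cup\{1\},\qquad
\Omega_{\rm I}=\{\operatorname{Re}\mu\le1\}.$$
The inclusion $W(M)\subseteq\Omega_{\rm I}$ says that the cost is *monotone*, meaning $(Q+C)_{\rm s}\succcurlyeq0$. The inclusion $W(M)\subseteq\Omega_{\rm M}$ requires in addition that $u^\top Cv=v^\top Cu$ for all $u,v\in\ker(Q+C)_{\rm s}$.

### B. Main results: Convergence and necessity

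**Theorem 1 (Decentralized convergence).** Universal convergence holds for:

1. the Krasnoselskij iteration, if $W(M)\subseteq\Omega_\lambda$;
2. the Mann iteration, if $W(M)\subseteq\Omega_{\rm M}$;
3. the Ishikawa iteration, if $W(M)\subseteq\Omega_{\rm I}$;
4. the Mann iteration, if $C$ is symmetric and $Q+C$ has at most one nonpositive eigenvalue.

In case 1, let $\rho:=\max\{\sqrt{1-\lambda},\ \max_{\mu\in W(M)}|1-\lambda+\lambda\mu|\}$. If $\rho<1$, the limit $\bar z$ satisfies
$$\|\mathcal A(z_k)-\bar z\|_P\le2\|M\|\rho^k\|z_0-\bar z\|_P.\qquad\square$$

The closed unit disk lies in $\Omega_\lambda$ for $\lambda<1$, and $\Omega_\lambda\subset\Omega_{\rm M}$. Hence every case of [1, Corollary 1] is included.

Call a cost *stage-wise with $T$ stages* if
$$(Q,\Delta,C)=(\Lambda\otimes Q_0,\ \Lambda\otimes\Delta_0,\ \Lambda\otimes C_0)$$
for some $T\times T$ matrix $\Lambda\succ0$. This covers constant and discounted stage costs.

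**Theorem 2 (Necessity).**

1. For a stage-wise cost with $T\ge3$, conditions 1–3 of Theorem 1 are necessary for universal convergence of the respective iterations. If one fails, there is a counterexample in the model of [1], with identical agents and any $N$.
2. For any cost such that $(Q+C)_{\rm s}$ does not have exactly one negative eigenvalue, the Mann iteration converges universally if and only if $W(M)\subseteq\Omega_{\rm M}$. □

Case 4 of Theorem 1 shows that the exception in part 2 cannot be removed.

We next let the quadratic part of the cost be private too. The agents then share only the coupling matrix $D=\Delta-C$, and
$$x^{i\star}(z)=\arg\min_x\{F^i(x)-x^\top Dz\},\tag{4}$$
where each $F^i$ is proper, closed and strongly convex, with bounded domain and any modulus. In this setting the classification is complete.

**Theorem 3 (Classification of couplings).** For every $n$ and every $D\in\mathbb R^{n\times n}$, the following are equivalent.

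(i) The Mann iteration converges to a fixed point of $\mathcal A$ for every population of the form (4) and every $z_0$.

(ii) For all $u,v\in\mathbb R^n$ with $u^\top Du>0$,
$$(u^\top Du)(v^\top Dv)\le(u^\top Dv)(v^\top Du).$$

(iii) One of the following holds:

- (a) $D+D^\top\preccurlyeq0$;
- (b) $D$ is symmetric and has exactly one positive eigenvalue;
- (c) $D=pq^\top+\eta\,qp^\top$ for some $p,q\in\mathbb R^n$ and $\eta\ge0$. □

The condition $\Delta\prec C$ of [1] is the symmetric definite case of (a). Families (b) and (c) contain non-monotone games with several isolated equilibria. No smoothness or semialgebraicity of the $F^i$ is required.

### C. Discussion of related convergence results

Averaged responses are known to converge in related settings.

- Relaxed projections solve strongly monotone variational inequalities [7], [8].
- Continuous-time best-response dynamics and fictitious play converge in monotone population and MF games [9], [10].
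- The Mann iteration converges for scalar aggregates [11], [12].

Thus convergence with small steps under strong monotonicity is expected. To our knowledge, the exact step range for $\lambda<1$, the boundary cases, the Ishikawa result, and Theorems 2 and 3 are new.

Iteration (1) is a Lur'e system, and inequality (9) below is a first-order multiplier inequality of O'Shea–Zames–Falb type [13]. For $\lambda=1$ and numerical radius below one, sufficiency follows from the circle criterion, and we do not claim that case as new. Kharitenko and Scherer [14] showed, for scalar plants, that the multiplier test is exact after a Kronecker lifting of sufficiently large dimension. Theorem 2.1 is a statement of this kind, with explicit regions and a lifting of dimension three.

Several proofs adapt known ideas. The analysis of (3) treats it as a variant of mirror-prox [15]. Case 4 of Theorem 1 follows the principle that gradient systems converge when at most one direction is degenerate [16]. Family (c) uses the sign argument for planar cooperative systems [17]. Lemma 3 adapts the spiral counterexample for gradient descent [18].

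## V. Mean field control applications

### A. Constrained linear quadratic tracking

Suppose the agents track $\gamma$ times the average state, as in [1, Section V-A]. Then $M$ is symmetric with eigenvalues $\gamma$ and $0$. By Theorem 1, iteration (1) converges for $1-2/\lambda<\gamma\le1$, and iteration (2) converges for all $\gamma\le1$. The range in [1, Corollary 2] is $|\gamma|\le1$.

### B. Vehicle charging under prices with memory

In the charging problem of [1, Section V-C], we have $Q=0$ and $\Delta=\delta I$. Let the price depend also on past demand, through $C=a(I-\kappa Z)^{-1}$. Here $a>0$, $0<\kappa<1$, and $Z$ is the delay matrix on at least two periods. Then
$$C+C^\top=a(I-\kappa Z)^{-1}\big(2I-\kappa(Z+Z^\top)\big)(I-\kappa Z)^{-\top}\succ0.$$
So the Mann iteration converges for every $\delta>0$, even with private convex battery costs. For $\delta<a/2$, the matrix $M$ is nonsymmetric and has an eigenvalue below $-1$, so no condition of [1] applies.

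## VI. Conclusion and Outlook

### Conclusion

The table summarizes the results for a common quadratic cost. The last column is sufficient for every cost, and necessary for stage-wise costs with at least three stages.

| Iteration | Condition in [1, Corollary 1] | Present condition |
|---|---|---|
| Picard–Banach | $\lVert M\rVert<1$ or $0\prec M\preccurlyeq I$ | $W(M)\subseteq\Omega_1$ |
| Krasnoselskij, $\lambda<1$ | $\lVert M\rVert\le1$ | $W(M)\subseteq\Omega_\lambda$ |
| Mann | $\lVert M\rVert\le1$ or $M\prec0$ | $W(M)\subseteq\Omega_{\rm M}$ |
| Ishikawa | as for Mann (see [1, Appendix A]) | $W(M)\subseteq\Omega_{\rm I}$ |

When only the coupling matrix is shared, Theorem 3 settles the Mann iteration for all matrices.

### Outlook

For a fixed common cost that is not stage-wise, we have not characterized iterations (1) and (3). For iteration (2), the case where $(Q+C)_{\rm s}$ has exactly one negative eigenvalue is settled only in part. Our necessity results concern convergence of the sequence, so they do not exclude that it approaches the set of fixed points.

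## Appendix

### A. Mathematical tools

The iterations commute with linear changes of variables, so we normalize to $P=I$. Then
$$\mathcal A(z)=G(Mz),\qquad G(w)=\frac1N\sum_ia_i\operatorname{prox}_{f^i}(w-c).$$
Each proximal mapping is the $1$-Lipschitz gradient of a convex function. Hence so is $G=\nabla\phi$, and by [19, Theorem 18.15],
$$\phi(w')\ge\phi(w)+\langle G(w),w'-w\rangle+\tfrac12\|G(w')-G(w)\|^2,\tag{5}$$
$$\|G(w')-G(w)\|^2\le\langle G(w')-G(w),w'-w\rangle.\tag{6}$$

Since $G$ is continuous and bounded, a fixed point exists and all iterates are bounded. In each iteration, $z_{k+1}$ is an average of $z_k$ and a response, with nonsummable weights on the responses. Therefore, if those responses converge, $z_k$ converges to the same limit.

Put $L=\max\{1,\|M\|\}$, $S=I-M_{\rm s}$ and $r(z)=\mathcal A(z)-z$. For a fixed point $\bar z$, write $e=z-\bar z$ and $u=\mathcal A(z)-\bar z$, and define
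$$V(z)=\phi(Mz)-\phi(M\bar z)-\langle\bar z,Me\rangle.$$
This function is convex, and its gradient $M^\top u$ is $L^2$-Lipschitz. Since $r=u-e$, inequalities (5) and (6) give
$$V\ge\tfrac12\|u\|^2,\qquad\langle\nabla V,r\rangle=\langle u,Mr\rangle\le-u^\top Su.\tag{7}$$

Along an iteration, write $x_k=\mathcal A(z_k)$, $r_k=r(z_k)$ and $\delta_k=x_{k+1}-x_k$. For (2), and for (1) with $\alpha_k=\lambda$, we have
$$r_{k+1}=(1-\alpha_k)r_k+\delta_k,\qquad\|\delta_k\|^2\le\alpha_k\langle\delta_k,Mr_k\rangle.\tag{8}$$

We use the following form of a theorem of Ando. The real version follows from the complex one by taking real parts.

**Lemma 1 (Ando [20]).** If $R$ is real and $W(R)$ lies in the closed unit disk, there is a real symmetric $Y$ with $0\preccurlyeq Y\preccurlyeq2I$ such that
$$\mathcal Q(u,v):=\|u\|_Y^2+\|v\|_{2I-Y}^2-2\langle v,Ru\rangle\ge0\quad\text{for all }u,v.\qquad\square$$

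Taking $v=Ru/2$ gives $\|Ru\|^2\le2\|u\|_Y^2$.

### B. Two families of counterexamples

Let all agents have the same $f$, with domain in a subspace $\mathcal L$, and start in $\mathcal L$. All iterates and fixed points then lie in $\mathcal L$. On $\mathcal L$ we have $\mathcal A(z)=\operatorname{prox}_f(\hat Mz-\hat c)$, where $\hat M$ is the compression of $M$ and $\hat c$ is the projection of $c$. If $\hat M-I$ is invertible, translating $f$ and the origin by $(\hat M-I)^{-1}\hat c$ removes $\hat c$. It therefore suffices to construct counterexamples for compressions, with $c=0$.

**Lemma 2 (Disk).** Let $M\in\mathbb R^{2\times2}$ have a nonreal eigenvalue $\mu$, and let $f$ be the indicator of the unit disk. Starting from $z_0\ne0$, iteration (1) does not converge to a fixed point if $\mu\notin\Omega_\lambda$. The same holds for (2) if $\operatorname{Re}\mu\ge1$. □

*Proof.* We have $\mathcal A(z)=t(z)Mz$ with $t(z)\in(0,1]$, and $t=1$ near the origin. Identify $\mathbb R^2$ linearly with $\mathbb C$ so that $M$ is multiplication by $\mu$. The only fixed point is $0$. A step of size $\alpha$ multiplies $z$ by $1-\alpha+\alpha t\mu\ne0$. Near the origin this factor has modulus at least one, so $z_k\not\to0$. ∎

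**Lemma 3 (Spiral).** Let $M=\mu I$ on $\mathbb R^d$, with $\mu>1$ and $d\in\{2,3\}$. There are an admissible $f$ and a point $z_0$ from which none of (1)–(3) converges to a fixed point. For $d=3$, $f$ is an indicator function. □

*Proof.* For $\theta\ge2$, put
$$a(\theta)=(1-\theta^{-2}-e^{-2\theta})^{1/2},\qquad\Gamma(\theta)=(a\cos\theta,\ a\sin\theta,\ 1/\theta),$$
omitting the last coordinate if $d=2$. Let
$$\ell(\theta)=\tfrac{\mu-1}2\big(\|\Gamma(\theta)\|^2-1+e^{-2\theta}\big).$$
Let $f$ be the largest closed convex function with $f(\Gamma(\theta))\le\ell(\theta)$ for all $\theta$. Its domain is the closed convex hull of the curve. For $d=3$ we have $\ell=0$, so $f$ is the indicator of that hull.

All estimates below are uniform as $\theta\to\infty$. We have $\|\Gamma'\|\to1$, and $\Gamma''$ is bounded. Write $d_s=\Gamma(s)-\Gamma(\theta)$. Since $a'(s)\ge s^{-3}$,
$$\|d_s\|\ge\tfrac12|s-\theta|\ \text{ if }|s-\theta|\le1,\qquad\|d_s\|\ge(\theta+1)^{-3}\ \text{ otherwise}.$$

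*Step 1: responses lie on the curve.* Define
$$F_z(s)=\langle z-\Gamma(s),\Gamma'(s)\rangle+(1-1/\mu)e^{-2s}.$$
We claim that $\mathcal A(z)=\Gamma(\theta)$ if $\|z-\Gamma(\theta)\|\le2e^{-\theta}$, $F_z(\theta)=0$ and $\theta$ is large. Direct calculation gives
$$\ell(\theta)-\ell(s)+\langle\mu z-\Gamma(\theta),d_s\rangle=-\tfrac{\mu-1}2\|d_s\|^2+\chi(s),$$
where
$$\chi(s)=\tfrac{\mu-1}2(e^{-2\theta}-e^{-2s})+\mu\langle z-\Gamma(\theta),d_s\rangle.$$
Here $\chi(\theta)=\chi'(\theta)=0$, and $\chi''=\mathcal O(e^{-\theta})$ for $|s-\theta|\le1$. Also $\chi\le\mathcal O(e^{-\theta})$ everywhere. The bounds on $\|d_s\|$ thus make the right side nonpositive for every $s$. Hence $\mu z-\Gamma(\theta)\in\partial f(\Gamma(\theta))$, which is the claim.

*Step 2: responses advance.* Put $\tau_\theta(z)=e^{2\theta}\langle z-\Gamma(\theta),\Gamma'(\theta)\rangle$, and define the convex sets
$$K_j(\theta)=\{z:\|z-\Gamma(\theta)\|\le e^{-\theta},\ 1\le\tau_\theta(z)\le j\}.$$
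For $z\in K_2(\theta)$ we have $F_z'=-1+o(1)$ on $[\theta,\theta+e^{-\theta}]$. So $F_z$ vanishes at
$$\theta'=\theta+\big(\tau_\theta(z)+1-1/\mu+o(1)\big)e^{-2\theta}.$$
By Step 1, $\mathcal A(z)=\Gamma(\theta')$. Consequently
$$\tau_\theta(\mathcal A(z))-\tau_\theta(z)=1-1/\mu+o(1)\in(0,1).$$
Thus $K_2(\theta)$ contains no fixed point, and $\mathcal A(K_j(\theta))\subseteq K_{j+1}(\theta)$ for $j=1,2$. By convexity, a step of any of (1)–(3) maps $K_1(\theta)$ into $K_3(\theta)$.

*Step 3: invariance.* For $z\in K_3(\theta)$, let $\psi(s)=\|z-\Gamma(s)\|^2-e^{-2s}$. Then
$$\psi(\theta)\le0,\qquad\psi'(s)=2e^{-2s}(1-\tau_s(z)),\qquad\psi'(\theta)\in[-4e^{-2\theta},0].$$
Moreover $\psi''\ge1$ on $[\theta,\theta+e^{-\theta}]$. So some $\theta^+\in[\theta,\theta+4e^{-2\theta}]$ satisfies $\psi'(\theta^+)=0$ and $\psi(\theta^+)\le0$. This means $z\in K_1(\theta^+)$.

Start in $K_1(\theta_0)$ with $\theta_0$ large. Then $z_k\in K_1(\theta_k)$, where $0\le\theta_{k+1}-\theta_k\le4e^{-2\theta_k}$. If $\theta_k\to\infty$, the iterates accumulate on a whole circle. Otherwise $\theta_k\to\theta_\infty<\infty$, and any limit of $z_k$ lies in $K_1(\theta_\infty)$, which contains no fixed point. ∎

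### C. Main proofs

#### Proof of Theorem 1, case 1

Let $R=(1-\lambda)I+\lambda M$ and $\gamma_k=V(z_k)-\frac12\|u_k\|^2\ge0$. Apply (5) with $w=Mz_{k+1}$, first with $w'=Mz_k$ and then with $w'=M\bar z$:
$$V(z_k)-V(z_{k+1})\ge\langle u_{k+1},M(e_k-e_{k+1})\rangle+\tfrac12\|u_k-u_{k+1}\|^2,$$
$$-V(z_{k+1})\ge-\langle u_{k+1},Me_{k+1}\rangle+\tfrac12\|u_{k+1}\|^2.$$
Add these with weights $1-\lambda$ and $\lambda$, and use $e_{k+1}=(1-\lambda)e_k+\lambda u_k$. This gives
$$\gamma_{k+1}+\|u_{k+1}\|^2\le(1-\lambda)\gamma_k+\langle u_{k+1},Ru_k\rangle.\tag{9}$$
Take $Y$ from Lemma 1 and set $E_k=2\gamma_k+\|u_k\|_Y^2$. By (9),
$$E_{k+1}\le E_k-\mathcal Q(u_k,u_{k+1}),\qquad\|u_{k+1}\|^2\le2(1-\lambda)\gamma_k+\|Ru_k\|^2\le2E_k.\tag{10}$$

Thus $\mathcal Q(u_k,u_{k+1})\to0$. Since $\mathcal Q$ is positive semidefinite, its gradient tends to zero too:
$$Yu_k-R^\top u_{k+1}\to0,\qquad(2I-Y)u_k-Ru_{k-1}\to0.$$
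Every pointwise limit of shifts of $(u_k)$, with the shifts tending to infinity, is therefore a bounded two-sided solution of
$$2v_k=Rv_{k-1}+R^\top v_{k+1}.$$

For $|\zeta|=1$ and $\zeta\ne1$, the hypothesis makes $2I-\bar\zeta R-\zeta R^\top$ positive definite. So the polynomial $\det(2\zeta I-R-\zeta^2R^\top)$ is nonzero and has no root on the unit circle except possibly $1$. Each coordinate of $(v_k)$ satisfies the scalar recurrence with this characteristic polynomial, as one sees by multiplying by the adjugate. Being bounded in both directions, it is constant.

Hence $\delta_k\to0$, and $r_k\to0$ by (8). Every cluster point of $(z_k)$ is thus a fixed point. Choose one as $\bar z$. Then $E_k$ is nonincreasing and tends to zero along a subsequence. By (10), $u_k\to0$, and so $z_k\to\bar z$.

For the rate, the case $\rho=0$ means $M=0$ and $\lambda=1$, and is trivial. Otherwise apply Lemma 1 to $R/\rho$. Then (9) gives $E_{k+1}\le\rho^2E_k$ and $\|u_{k+1}\|^2\le2\rho^2E_k$. Finally,
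$$E_0\le2V(z_0)+\|u_0\|^2\le2\|M\|^2\|e_0\|^2.\qquad∎$$

#### Proof of Theorem 1, case 2

Here $S\succcurlyeq0$. Let $\Pi$ be the orthogonal projection onto $\ker S$. Every complex unit vector $\zeta\in\ker S$ satisfies $\operatorname{Re}\zeta^*M\zeta=1$, hence $\zeta^*M\zeta=1$ by hypothesis. Thus $\Pi M\Pi=\Pi$.

The symmetric matrix $H=M^\top\Pi+\Pi M-\Pi$ then satisfies $(H-M^\top)\Pi=0$. So $\|(H-M^\top)e\|\le\kappa\|e\|_S$ for some $\kappa$.

Put $U_0=\frac12e^\top He-V$ and $b=2+\kappa^2/2$. Using $u=e+r$, we get
$$\langle\nabla U_0,r\rangle=\langle(H-M^\top)e,r\rangle-\|r\|^2+\|r\|_S^2\le-\tfrac12\|r\|^2+b\big(\|e\|_S^2+\|u\|_S^2\big).$$
Also $\langle\nabla\|e\|_S^2,r\rangle\le\|u\|_S^2-\|e\|_S^2$. Together with (7), this shows that $U=U_0+b\|e\|_S^2+2bV$ satisfies
$$\langle\nabla U,r\rangle\le-\tfrac12\|r\|^2.$$

Since $\nabla U$ is Lipschitz, $U(z_{k+1})\le U(z_k)-\frac14\alpha_k\|r_k\|^2$ for large $k$. The iterates are bounded, so $\sum_k\alpha_k\|r_k\|^2<\infty$. Hence some cluster point is a fixed point. Choose it as $\bar z$. By (7),
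$$V(z_{k+1})\le V(z_k)+\tfrac12L^2\alpha_k^2\|r_k\|^2.$$
So $V(z_k)$ converges, and its limit is zero. Therefore $x_k\to\bar z$ and $z_k\to\bar z$. ∎

#### Proof of Theorem 1, case 3

Again $S\succcurlyeq0$, so $\langle\nabla V,r\rangle\le0$ everywhere. Fix a large $k$ and drop it from the notation. Put
$$x(t)=\mathcal A(z+tr),\qquad d=x(\beta)-x(0),\qquad m=\max_{0\le t\le\beta}\|x(t)-x(0)\|.$$
Then $m\le L\beta\|r\|$, and the next iterate is $z^+=z+\alpha(r+d)$.

*Step 1: descent of $V$.* Let $v(t)=V(z+tr)$. Smoothness of $V$ and $\|x(\alpha)-x(\beta)\|\le2m$ give
$$V(z^+)\le v(\alpha)+\alpha\langle x(\beta)-\bar z,Md\rangle+3L^2\alpha m^2.$$
The residual at $z+\beta r$ is $(1-\beta)r+d$. Applying (7) there gives
$$\langle x(\beta)-\bar z,Md\rangle\le-(1-\beta)v'(\beta).$$
Applying (7) at $z$ gives $v'(\beta)=v'(0)+\langle d,Mr\rangle\le Lm\|r\|$.

The function $v(0)-v(t)+tv'(t)$ is nondecreasing for $t\ge0$. By (5), it is at least $\frac12\|x(t)-x(0)\|^2$. Its value at $\beta$ is therefore at least $m^2/2$. Convexity of $v$ now yields
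$$v(\alpha)-v(0)-\alpha v'(\beta)\le-\frac{\alpha}{2\beta}m^2.$$
Combine these bounds with $L\beta m\|r\|\le m^2/(8\beta)+2L^2\beta^3\|r\|^2$. For $\beta\le1/(24L^2)$, we obtain
$$V(z^+)-V(z)\le-\frac\alpha{4\beta}m^2+2L^2\alpha\beta^3\|r\|^2.\tag{11}$$

*Step 2: a smoothed residual.* Let $h=\beta/(8L)$ and
$$\Psi(z,h)=\int_0^1\mathcal A\big(z+sh\,r(z)\big)\,ds-z.$$
Then $\|\Psi(z,h)-r\|\le\beta\|r\|/8$. Uniformly in $s\in[0,1]$,
$$z^++sh\,r(z^+)=z+(\alpha+sh)r+\mathcal O(\alpha\beta\|r\|),$$
with a constant depending only on $L$. Hence
$$\Psi(z^+,h)-\Psi(z,h)+\alpha r=\frac1h\int_0^h\big(x(t+\alpha)-x(t)\big)\,dt+\mathcal O(\alpha\beta\|r\|).$$

Replace $x(t)$ by $\hat x(t)=x(\min\{t,\beta\})$. This changes the average by at most $Lh\|r\|=\beta\|r\|/8$, and only when $\alpha>\beta-h\ge\beta/2$. The change is thus at most $\alpha\|r\|/4$. The new average equals
$$\frac1h\int_0^\alpha\big(\hat x(t+h)-\hat x(t)\big)\,dt,$$
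whose norm is at most $2\alpha m/h$. For small $\beta$, it follows that
$$\|\Psi(z^+,h)\|\le\Big(1-\frac\alpha2\Big)\|\Psi(z,h)\|+\frac\alpha2\cdot\frac{32Lm}\beta.\tag{12}$$

*Step 3: conclusion.* Let $\pi_k=\|\Psi(z_k,h_k)\|^2$, so that $\pi_k\ge\|r_k\|^2/2$. The iterates are bounded, so changing $h_k$ to $h_{k+1}$ changes $\|\Psi(z_{k+1},\cdot)\|^2$ by at most $\kappa(\beta_k-\beta_{k+1})$, for a constant $\kappa$. Square (12) using convexity, and use $\beta_{k+1}\le\beta_k\le1$:
$$\beta_{k+1}(\pi_{k+1}+\kappa)\le\beta_k(\pi_k+\kappa)-\tfrac14\alpha_k\beta_k\|r_k\|^2+512L^2\frac{\alpha_k}{\beta_k}m_k^2.$$
With (11), the quantity $E_k=2048L^2V(z_k)+\beta_k(\pi_k+\kappa)$ satisfies, for large $k$,
$$E_{k+1}\le E_k-\tfrac18\alpha_k\beta_k\|r_k\|^2.$$

Since $\sum_k\alpha_k\beta_k=\infty$, some cluster point is a fixed point. Choose it as $\bar z$. Then $E_k\to0$, so $x_k\to\bar z$ by (7). As $m_k\to0$, the responses averaged in (3) also tend to $\bar z$. Hence $z_k\to\bar z$. ∎

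#### Proof of Theorem 1, case 4

Now $M$ is symmetric, and $S=I-M\succcurlyeq\sigma I$ on a hyperplane $p^\perp$, for some $\sigma>0$. With $x=\mathcal A(z)$, define the continuous function
$$E(z)=\langle Mz,x\rangle-\phi(Mz)-\tfrac12x^\top Mx.$$
For $d=\mathcal A(z')-\mathcal A(z)$, inequality (5) gives
$$E(z')\ge E(z)-\langle Mr(z),d\rangle+\tfrac12d^\top Sd.\tag{13}$$
Take $z=z_{k+1}$ and $z'=z_k$, and use (8). For large $k$,
$$E(z_k)-E(z_{k+1})\ge\frac{1-\alpha_k}{\alpha_k}\|\delta_k\|^2+\tfrac12\delta_k^\top(I+M)\delta_k\ge\frac{\|\delta_k\|^2}{2\alpha_k}.$$
By convexity, (8) also gives $\|r_{k+1}\|^2\le(1-\alpha_k)\|r_k\|^2+\|\delta_k\|^2/\alpha_k$. So $\mathcal E_k=2E(z_k)+\|r_k\|^2$ satisfies
$$\mathcal E_{k+1}\le\mathcal E_k-\alpha_k\|r_k\|^2.\tag{14}$$

Thus $\mathcal E_k$ has a limit $\mathcal E_\infty$, and $\sum_k\alpha_k\|r_k\|^2<\infty$. The increments of $\|r_k\|^2$ are $\mathcal O(\alpha_k\|r_k\|^2)$, so $\|r_k\|$ converges, necessarily to zero. Every cluster point $y$ is therefore a fixed point with $2E(y)=\mathcal E_\infty$. By (13), two cluster points with the same value of $p^\top y$ coincide. It remains to show that $t_k=p^\top x_k$ converges.

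Suppose not. Since $t_{k+1}-t_k\to0$, its cluster values form a nontrivial interval $\mathcal I$. Whenever $t_k\in\mathcal I$, choose a cluster point $y$ with $p^\top y=t_k$. Then (13) gives
$$E(z_k)-E(y)\le\frac{\|Mr_k\|^2}{2\sigma}.$$
So $b_k:=\mathcal E_k-\mathcal E_\infty\le\kappa^2\|r_k\|^2$ at these indices, for a constant $\kappa$. With (14), this yields
$$\alpha_k\|r_k\|\le2\kappa\big(\sqrt{b_k}-\sqrt{b_{k+1}}\big)$$
for all large $k$ with $t_k\in\mathcal I$. Hence $\sum_{k:\,t_k\in\mathcal I}|t_{k+1}-t_k|<\infty$. This is impossible, because $t_k$ crosses the middle third of $\mathcal I$ infinitely often with vanishing steps. ∎

#### Proof of Theorem 2

*Part 1.* We have $M=I_T\otimes M_0$ and $W(M)=W(M_0)$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the first three coordinate vectors of $\mathbb R^T$.

Suppose first that $W(M)\not\subseteq\Omega_{\rm I}$. Then some real unit vector $a$ has $\mu=a^\top M_0a>1$. The compression of $M$ to the span of the $\varepsilon_j\otimes a$ is $\mu I_3$. By Lemma 3, all three iterations fail.

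Otherwise, let $\mu=\zeta^*M_0\zeta$ violate the condition for (1) or (2), where $\zeta=a+ib$ is a unit vector. The vectors
$$\varepsilon_1\otimes a+\varepsilon_2\otimes b,\qquad-\varepsilon_1\otimes b+\varepsilon_2\otimes a$$
are orthonormal, and the compression of $M$ to their span is multiplication by $\mu$. If $\mu$ is nonreal, Lemma 2 applies. If $\mu$ is real, the iteration is (1) and $\mu\le1-2/\lambda$. With the unit disk as constraint, the iterates then alternate between $\pm\lambda/(2-\lambda)$ when started there.

*Part 2.* Sufficiency is Theorem 1. Suppose that $W(M)\not\subseteq\Omega_{\rm M}$. Note that $S$ is congruent to $(Q+C)_{\rm s}$.

If $S\succcurlyeq0$, there is a plane in $\ker S$ on which $\hat M$ is the identity plus a nonzero skew-symmetric matrix. Lemma 2 applies.

If $S$ has at least two negative eigenvalues, choose a plane and $\mu>1$ with $\hat M_{\rm s}\succcurlyeq\mu I$. Include in the private cost the convex function
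$$\tfrac12x^\top(\hat M_{\rm s}/\mu-I)x-\hat c^\top x.$$
After normalizing again, the coupling is $\mu I$ plus a skew-symmetric matrix. Apply Lemma 2 if that matrix is nonzero, and Lemma 3 with $d=2$ otherwise. ∎

#### Proof of Theorem 3

*(i) ⇒ (ii).* Suppose that (ii) fails for $u,v$. These vectors are independent. In the basis $u,v$, the bilinear form $D$ has a matrix $\hat D$ with $\hat D_{11}>0$ and $\det\hat D>0$.

For any basis of this plane, with coordinates $y$, we may take $F^i=\frac12\|y\|^2+f(y)$ on the plane and $+\infty$ elsewhere. The response on the plane is then $\operatorname{prox}_f(\hat Dy)$, with $\hat D$ written in that basis. There are three cases.

- If $\hat D$ is symmetric, it is positive definite. Choose a basis with $\hat D=2I$ and use Lemma 3.
- If $\hat D$ is nonsymmetric and $\hat D_{\rm s}\succ0$, choose a basis with $\hat D_{\rm s}=I$ and use Lemma 2.
- Otherwise the plane contains $v'\ne0$ with $v'^\top Dv'=0$. In the basis $u,v'$, scale $u$ so that the trace is $2$, and scale $v'$ so that the determinant exceeds $1$. The eigenvalues are then nonreal with real part $1$, and Lemma 2 applies.

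*(ii) ⇒ (iii).* Let $s$ and $\omega$ be the symmetric and skew-symmetric parts of the form $u^\top Dv$. Condition (ii) reads
$$\omega(u,v)^2\le s(u,v)^2-s(u,u)s(v,v)\qquad\text{whenever }s(u,u)>0.\tag{15}$$
Assume that (a) fails. Taking $v$ with $s(u,v)=0$ shows that $s$ has exactly one positive eigenvalue. If $v\in\ker s$, then $\omega(\cdot,v)$ vanishes on an open set, hence everywhere. We may therefore restrict to the orthogonal complement of $\ker s$, of dimension $m$. If $m=1$, then (b) holds.

Let $m\ge2$, and call $u\ne0$ *null* if $s(u,u)=0$. A null vector is a limit of vectors with $s(u,u)>0$. So (15) gives $|\omega(u,\cdot)|\le|s(u,\cdot)|$, and therefore
$$\omega(u,\cdot)=t(u)\,s(u,\cdot),\qquad|t(u)|\le1.$$
Nonparallel null vectors $u,v$ satisfy $s(u,v)\ne0$, because $s$ is nondegenerate with one positive eigenvalue. Skew-symmetry then forces $t(u)=-t(v)$.

If $m\ge3$, every null vector belongs to a triple of pairwise nonparallel null vectors, so $t=0$. The null vectors span the space. Hence $\omega=0$ and (b) holds.

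If $m=2$, use a basis $u,v$ of null vectors, ordered so that $t=t(u)\ge0$. The matrix of $D$ has zero diagonal, with off-diagonal entries $(1+t)s(u,v)$ and $(1-t)s(u,v)$. This is (c), with $\eta=(1-t)/(1+t)$.

*(iii) ⇒ (i).* A finite population has a common modulus of strong convexity $\sigma>0$. It is therefore an instance of Section III with $Q=\sigma I$, $\Delta=0$, $C=-D$ and $M=D/\sigma$. Families (a) and (b) follow from cases 2 and 4 of Theorem 1.

For (c), rescale $p$ so that $M=pq^\top+\eta qp^\top$. By (8), $\delta_k=\alpha_kH_kMr_k$ with $0\preccurlyeq H_k\preccurlyeq I$. Indeed, take $H_k=\delta_k\delta_k^\top/(\alpha_k\langle\delta_k,Mr_k\rangle)$, or $H_k=0$ if $\delta_k=0$. The vector $\xi_k=(p^\top r_k,\ q^\top r_k)$ then satisfies $\xi_{k+1}=A_k\xi_k$, where
$$A_k=(1-\alpha_k)I+\alpha_k\begin{bmatrix}\eta\,p^\top H_kq&p^\top H_kp\\ \eta\,q^\top H_kq&q^\top H_kp\end{bmatrix}.$$
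For large $k$, the matrix $A_k$ has nonnegative entries, positive diagonal and positive determinant.

If at some such $k$ both entries of $\xi_k$ are nonnegative, or both are nonpositive, this persists. Otherwise they always have strictly opposite signs. Since $A_k^{-1}$ preserves each of the sign patterns $(+,-)$ and $(-,+)$, the pattern is then constant.

In either case, $p^\top z_k$ and $q^\top z_k$ are bounded and eventually monotone. So $Mz_k$ converges, and hence so does $x_k=G(Mz_k)$. The iterates $z_k$ converge to the same limit as $x_k$, and this limit is a fixed point. ∎
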